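\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\1}{\mathbf 1}
\DeclareMathOperator{\MV}{MV}
\DeclareMathOperator{\CC}{CC}
\DeclareMathOperator{\TND}{TND}
\DeclareMathOperator{\FO}{FO}
\DeclareMathOperator{\sign}{sign}

\title{Polylogarithmic Bags Suffice for an Optimal Majority Vote}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that an unweighted majority vote can learn any class of VC dimension $d$ at the optimal realizable rate $O(d/n)$, even though each voter sees a uniformly random bag of only $O((d+\ln n)\ln n)$ of the $n$ examples. Earlier optimal guarantees for bagging use bags of linear size. The rate is certified by the Chebyshev-Cantelli oracle bound of \citet{WMLIS21}, whereas the first order and tandem bounds of every ensemble with bags of size $m$ are $\Omega(d/m)$ in the worst case. The gain comes from the overlap between the bags. For halfspaces in $\R^3$, any number of voters trained on disjoint samples of size $m$ have worst-case risk $\Omega(1/m^2)$, while voters that resample one data set achieve $e^{-\Omega(\sqrt m)}$. The same decay holds for the excess risk in the agnostic setting, for every fixed VC class. Our ensembles have quasi-polynomial size for fixed $d$ and use a specially designed base learner. For ensembles of this size we also prove that bags of size $\Omega(\ln n/\ln\ln n)$ are necessary.
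\end{abstract}

\section{Introduction}

Bagging trains many classifiers on random subsamples of the data, called bags, and combines them by a majority vote \citep{Bre96}. Its success is attributed to cancellation of errors, which lets the vote be more accurate than the voters. A voter that has seen $m$ examples from a class of VC dimension $d$ has worst-case risk $\Omega(d/m)$ \citep{HLW94}. We ask how far below this level cancellation of errors can take the vote. Equivalently, how small can the bags be if the vote must match the best learner that sees all $n$ examples?

A line of work on oracle bounds aims to quantify the effect. The first order bound uses only the average risk of the voters. The C-bound \citep{LLM07,GLL15} and the tandem bound \citep{MLIS20} also use the joint errors of pairs of voters. \citet{WMLIS21} connected the two by adding an offset to the tandem loss. They showed that the offset has most to offer when the errors are weakly correlated, although in their experiments the improvement in the bound was small at best. These bounds evaluate a given ensemble. They do not say which ensembles a learning algorithm can produce.

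A second line of work shows that majority votes are optimal learners in the realizable setting. \citet{Han16} proved this for a recursive system of subsamples, \citet{Lar23} for bagging with bags of size between $0.02n$ and $n$, and \citet{AHLZ24} and \citet{RZ26} for three disjoint thirds of the data. In all these results each voter sees a constant fraction of the sample and is already within a logarithmic factor of the optimum. Voting with much smaller bags was proposed by \citet{Bre99}. The optimal guarantees that we know of for small bags select them sequentially by boosting, which examines the data to decide what goes into each bag \citep{Hog25}.

We show that no such selection is needed. The bags can be drawn blindly, the voters can be trained in parallel, and the weights can be uniform. Our contributions are the following:
\begin{enumerate}
\item We prove that bags of size $O((d+\ln n)\ln n)$ suffice for expected risk $O(d/n)$. The Chebyshev-Cantelli bound certifies this rate, and the first order and tandem bounds cannot.
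\item We prove that under arbitrary label noise, bags of size $O(\ln^2(1/\varepsilon))$ suffice for excess risk $\varepsilon$ in every fixed VC class.
\item We prove that independent voters are exponentially weaker. With disjoint bags, risk $\varepsilon$ can require bags of size $\Omega(1/\sqrt\varepsilon)$, however much data is available.
\item We prove that with quasi-polynomially many voters the bag size must be nearly logarithmic in $1/\varepsilon$, so for a fixed class our upper bounds are optimal up to roughly a square in the worst case.
\end{enumerate}

The proofs borrow two ideas from circuit complexity. The upper bounds follow the representation of shallow circuits by probabilistic polynomials \citep{BRS91,Tar93,ABFR94}, which rests on the isolation technique of \citet{VV86}. The lower bounds adapt the doubling argument of \citet{Bei94} for the ODD-MAX-BIT function.

\section{Problem setup}

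\paragraph{Binary classification.}
The sample $S=((X_i,Y_i))_{i\in[n]}$ consists of $n$ independent draws from a distribution $D$ on $\X\times\{\pm1\}$. We call $(X_i,Y_i)$ \emph{row} $i$. The risk of a classifier is $L(h)=\P_D(h(X)\ne Y)$. We fix a class $\HH$ of VC dimension $d\ge1$, and call $D$ \emph{realizable} if $L(h)=0$ for some $h\in\HH$. We write $d^*$ for the maximum of $1$ and the VC dimension of the dual class. It satisfies $d^*<2^{d+1}$ \citep{Ass83}. We make the usual measurability assumptions, set $\sign(0)=1$, and use $C$ for absolute constants that may change from line to line.

\paragraph{Voting schemes.}
An $(n,m,K)$ \emph{voting scheme} draws a random seed $\omega$ independently of $S$. The seed determines bags $I_1,\dots,I_K\subseteq[n]$, each of size at most $m$. Voter $h_k:\X\to\{\pm1\}$ is a function of $\omega$ and of the rows in $I_k$, and need not belong to $\HH$. The scheme predicts by
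\[
\MV(x)=\sign\bar h(x),\qquad\text{where}\qquad \bar h(x)=\frac1K\sum_{k=1}^K h_k(x).
\]
Thus no part of the scheme sees more than $m$ examples. The expectation in $\E[L(\MV)]$ is over $S$ and $\omega$.

\paragraph{Subbagging and disjoint schemes.}
In a \emph{subbagging scheme} the bags are independent uniformly random $m$-subsets of $[n]$, and all voters run the same base learner. The base learner receives the rows of its bag with their row numbers, a \emph{common seed} shared by all voters, and its own independent randomness. A scheme is \emph{disjoint} if its bags are always pairwise disjoint. This is the situation in which every voter is given fresh data.

\section{A review of prior oracle bounds and tools}

Let $Z=(1-Y\bar h(X))/2$ be the fraction of voters that err on $(X,Y)$. The vote can err only if $Z\ge0.5$. Markov's inequality applied to $Z$ and to $Z^2$ shows that $L(\MV)$ is at most each of
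\[
\FO=2\,\E_D[Z]\qquad\text{and}\qquad\TND=4\,\E_D[Z^2],
\]
the first order bound and the tandem bound. Applying it to $(Z-\mu)^2$ gives the parametric Chebyshev-Cantelli bound.

\begin{theorem}[\citealp{WMLIS21}]\label{thm:cc}
For every ensemble,
\[
L(\MV)\le\CC:=\inf_{\mu<0.5}\frac{\E_D[(Z-\mu)^2]}{(0.5-\mu)^2}.
\]
\end{theorem}

The substitution $\Gamma=1/(1-2\mu)$ gives
\begin{equation}\label{eq:cc}
\CC=\inf_{\Gamma>0}\E_D\big[(1-\Gamma\,Y\bar h(X))^2\big],
\end{equation}
and in particular $\CC\le1$. So the bound is small whenever the margin $Y\bar h(X)$ is close in relative terms to a positive constant, however small that constant is.

We also use two standard facts from VC theory.

\begin{lemma}[Net theorem, \citealp{BEHW89}]\label{lem:net}
There is an absolute constant $C_0$ with the following property. Take a family of sets of VC dimension at most $d$, a distribution on its ground set, and $\delta\in(0,1)$. With probability at least $1-\delta$, a sample of at least $C_0(d+\ln\frac1\delta)$ independent points meets every set in the family whose probability exceeds $0.1$.
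\end{lemma}

\begin{lemma}[Margin bound]\label{lem:margin}
Let $\bar f$ be a random convex combination of members of $\HH$, which may depend on $n'$ independent examples from $D$. Let $\G$ be an event on which $Y_i\bar f(X_i)\ge\frac12$ for all these examples. Then for every fixed $R\subseteq\X\times\{\pm1\}$ and an independent $(X,Y)\sim D$,
\[
\P\big(\G,\ (X,Y)\in R,\ Y\bar f(X)\le0\big)\le C\sqrt{d\,D(R)/n'}.
\]
\end{lemma}

\begin{proof}
Let $\varphi(u)=\min\{1,\max\{0,1-2u\}\}$. On $\G$ the empirical mean of $\1_R(x,y)\varphi(y\bar f(x))$ is zero. Hence the left hand side is at most the expected supremum, over $f$ in the convex hull of $\HH$, of the true mean minus the empirical mean of $\1_R(x,y)\varphi(yf(x))$. By symmetrization and contraction this is at most
\[
\frac4{n'}\,\E\Big[\sup_{h\in\HH}\sum_{i:(X_i,Y_i)\in R}\sigma_ih(X_i)\Big],
\]
where the $\sigma_i$ are independent random signs. On any $r$ points the expected supremum is at most $C\sqrt{dr}$ \citep[see][]{BM02}. The expected number of examples in $R$ is $n'D(R)$, and Jensen's inequality completes the proof.
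\end{proof}

\section{Main Contributions}

Our main result is that bagging remains optimal when the bags are exponentially smaller than the sample.

\begin{theorem}[Realizable case]\label{thm:real}
There is an absolute constant $C$ such that the following holds. Let $n\ge10$,
\[
C(d+\ln n)\ln n\le m\le n,\qquad\text{and}\qquad K\ge n^{7m}.
\]
Then there is an $(n,m,K)$ subbagging scheme such that for every realizable $D$
\[
\E[L(\MV)]\le\E[\CC]\le\frac{Cd}{n}.
\]
\end{theorem}

The proof is given in Section~\ref{sec:upper}. No learning algorithm has a better worst-case rate \citep{HLW94}. The voters we construct are barely better than random guessing, and the offset $\mu$ is very close to $0.5$. The next theorem shows that without an offset no choice of voters would do.

\begin{theorem}\label{thm:tnd}
Let $2\le d\le m$. For every $(n,m,K)$ voting scheme there is a realizable $D$ with
\[
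2\,\E[\FO]\ge\E[\TND]\ge\frac{d-1}{8m}.
\]
\end{theorem}

\begin{proof}
The first inequality follows from $Z\ge Z^2$. Take shattered points $x_0,\dots,x_{d-1}$ and label them uniformly at random. Put mass $\frac1{2m}$ on each $x_j$ with $j\ge1$ and the rest on $x_0$. A bag misses such an $x_j$ with probability at least $\frac12$, and then its vote at $x_j$ is independent of the label. So the mean of $Z$ at $x_j$ is at least $\frac14$, and the mean of $Z^2$ is at least $\frac1{16}$. Summing over $j$ proves the claim on average over the labelings, and hence for one of them.
\end{proof}

Small bags also suffice when nothing is assumed about the labels.

\begin{theorem}[Agnostic case]\label{thm:agn}
There is an absolute constant $C$ such that the following holds. Let $n\ge10$, $Cd^2\ln^2n\le m\le n$, and $K\ge n^{7m}$. Then there is an $(n,m,K)$ subbagging scheme such that for every $D$
\[
\E[L(\MV)]\le\inf_{h\in\HH}L(h)+C\sqrt d\;n^{-1/(Cdd^*)}.
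\]
\end{theorem}

The proof is in Appendix~\ref{app:agn}. The rate in $n$ is not optimal, and the point of the theorem is the dependence on $m$. For a fixed class, taking $\ln n$ to be a small multiple of $\sqrt m$ in Theorems~\ref{thm:real} and~\ref{thm:agn} gives risk, respectively excess risk, $e^{-\Omega(\sqrt m)}$. A single voter cannot improve on the orders $1/m$ and $1/\sqrt m$ in general.

One might expect overlapping bags to be a compromise, with fresh data for every voter as the ideal. The opposite is true.

\begin{theorem}[Disjoint bags]\label{thm:disj}
Let $\HH$ be the class of halfspaces in $\R^3$. For all $n,m,K\ge1$, every disjoint $(n,m,K)$ voting scheme satisfies
\[
\sup_{D\text{ realizable}}\E[L(\MV)]\ge\frac{10^{-5}}{m^2}.
\]
\end{theorem}

Disjoint schemes may also use row numbers and a common seed, so the separation from Theorem~\ref{thm:real} is due to overlap alone. If $m$ and $K$ are fixed and $n\to\infty$, then uniformly random bags are disjoint with probability tending to one. Thus enlarging the data set can raise the best worst-case risk of subbagging from $e^{-\Omega(\sqrt m)}$ to $\Omega(1/m^2)$.

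Our last result limits what overlap can achieve.

\begin{theorem}[Arbitrary bags]\label{thm:low}
Let $\HH$ be the class of halfspaces in $\R^3$. For all $n,m,K\ge1$, every $(n,m,K)$ voting scheme satisfies
\[
\sup_{D\text{ realizable}}\E[L(\MV)]\ge\big(20m^2\log_2(2K+1)\big)^{-(m+1)}.
\]
\end{theorem}

Both lower bounds are proved in Appendix~\ref{app:low}. When $\ln K$ is polylogarithmic in $n$, Theorem~\ref{thm:low} shows that risk $O(1/n)$ requires $m=\Omega(\ln n/\ln\ln n)$. Theorem~\ref{thm:real} attains this risk with $m=O(\ln^2n)$ and $\ln K=O(\ln^3n)$.

\section{From sequential learning to small bags}\label{sec:upper}

The proof of Theorem~\ref{thm:real} has three steps. First, subbagging can evaluate any sum of terms that each depend on few rows. Second, a sequential algorithm that scans all the data but retains few rows is exactly such a sum, with high probability. Third, there is an optimal learner of this kind.

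Call $P=\sum_jP_j$ an \emph{$m$-local sum} if each term $P_j$ takes values in $[-1,1]$ and is a function of the test point $x$, the common seed, and the rows in a fixed set $J_j\subseteq[n]$ with $|J_j|\le m$.

\begin{lemma}\label{lem:bag}
Let $1\le m\le n$ and let $P$ be an $m$-local sum with at most $n^{2m}$ terms. Let $\Gamma=n^{3m}$ and $K\ge n^{7m}$. There is an $(n,m,K)$ subbagging scheme such that, for every $x$ and conditionally on $S$ and the common seed, $\Gamma\bar h(x)$ has mean $P(x)$ and variance at most $1/n$.
\end{lemma}

\begin{proof}
Let $\pi_j\ge n^{-m}$ be the probability that a uniformly random $m$-subset contains $J_j$. Given a bag $I$, the base learner forms
\[
a_I(x)=\sum_{j:J_j\subseteq I}P_j(x)/\pi_j.
\]
Then $|a_I|\le\Gamma$ and $\E_I[a_I]=P$. The learner draws $U$ uniformly from $[-1,1]$ and outputs $x\mapsto\sign(a_I(x)/\Gamma+U)$. The votes at $x$ are conditionally independent with mean $P(x)/\Gamma$. Hence the variance of $\Gamma\bar h(x)$ is at most $\Gamma^2/K\le1/n$.
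\end{proof}

We now describe the sequential algorithms. Fix a list of $N$ \emph{items}, each a tuple of at most $k$ row numbers. A \emph{filter} with $T$ rounds consists of tests $\chi_t(A_1,\dots,A_{t-1},e)\in\{0,1\}$ for $t\in[T]$ and an output $g(A_1,\dots,A_T)\in[-1,1]$. They are defined for all items $e$ and all sets of items $A_1,\dots,A_T$. They may depend on $x$ and on the common seed, but they depend on $S$ only through the rows that occur in their arguments. In round $t$ the filter \emph{retains} the set
\[
E_t=\{e:\chi_t(E_1,\dots,E_{t-1},e)=1\},
\]
and at the end it returns $g(E_1,\dots,E_T)$. The returned value can depend on every row, since it depends on which items were rejected.

\begin{lemma}\label{lem:filter}
For every filter and every integer $\kappa\ge1$ there is a $k\kappa T$-local sum $P$, with at most $(2N+1)^{\kappa T}$ terms, that equals the returned value whenever $|E_t|\le\kappa$ for all $t$.
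\end{lemma}

\begin{proof}
Define
\[
P=\sum_{\substack{A_t\subseteq B_t,\ |B_t|\le\kappa\\ t=1,\dots,T}}g(A_1,\dots,A_T)\prod_{t=1}^T\Big((-1)^{|B_t\setminus A_t|}\prod_{e\in B_t}\chi_t(A_1,\dots,A_{t-1},e)\Big).
\]
Each term depends only on the rows occurring in $B_1,\dots,B_T$. There are at most $(2N+1)^\kappa$ choices of each pair $(A_t,B_t)$.

Fix $A_1,\dots,A_T$. The sum over $B_1,\dots,B_T$ is a product of $T$ factors. If $A_s=E_s$ for all $s<t$, then factor $t$ equals
\[
\sum_{B:\,A_t\subseteq B\subseteq E_t,\ |B|\le\kappa}(-1)^{|B\setminus A_t|}=\1(A_t=E_t),
\]
because $|E_t|\le\kappa$ makes the size restriction vacuous. So the product is $1$ for $(A_t)_t=(E_t)_t$. For any other sequence it is $0$, because the factor at the first disagreement vanishes.
\end{proof}

This is where overlap is used. The terms belonging to wrong histories cancel exactly because different voters evaluate the same rows. In the rare event that some $|E_t|$ exceeds $\kappa$, the sum may be huge. On a shared sample this event costs only its probability. Voters with fresh data would estimate the expectation of the sum, to which these huge values contribute.

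The filter we use is a form of boosting by resampling \citep{Fre95,Cla95}. Its weights are normalized by a deterministic sequence, so that the weight of a row can be computed without looking at the other rows that were rejected.

\begin{lemma}\label{lem:boost}
Consider $n'$ labeled points and classifiers $f_1,\dots,f_T$, where $T\ge\max\{1,9\log_2n'\}$. Let $M_t(i)$ be the number of mistakes of $f_1,\dots,f_t$ on point $i$, and let
\[
w_t(i)=\frac{2^{M_{t-1}(i)}}{n'\cdot1.1^{t-1}}.
\]
Call $f_t$ \emph{accurate} if the points it misclassifies have total $w_t$-weight at most $0.1$. If $f_1,\dots,f_{t-1}$ are accurate, then $\sum_iw_t(i)\le1$. If all $T$ classifiers are accurate, then $\bar f=\frac1T\sum_tf_t$ has margin at least $\frac12$ on every point.
\end{lemma}

\begin{proof}
The weights $w_1$ sum to $1$. If $f_t$ is accurate, then $\sum_iw_{t+1}(i)\le(\sum_iw_t(i)+0.1)/1.1$, which gives the first claim by induction. For the second, $w_{T+1}(i)\le1$ gives $M_T(i)\le\log_2n'+T\log_21.1\le T/4$.
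\end{proof}

To avoid logarithmic factors in the risk we take the majority of five independent runs. This step follows \citet{HLM24}, who build on \citet{AHLZ24}.

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Take five disjoint sets of $n'=\lfloor n/5\rfloor$ rows. Let $T=\lceil9\log_2n\rceil$ and $s=\lceil C_1(d+\ln n)\rceil$, where $C_1$ is a large absolute constant. The common seed consists of independent standard exponential variables $\xi_{t,i}$.

\emph{One run.} On one set of rows, proceed as follows for $t=1,\dots,T$. Retain row $i$ if $\xi_{t,i}\le s\,w_t(i)$, with $w_t$ as in Lemma~\ref{lem:boost}. Let $f_t\in\HH$ be consistent with the rows retained in this round, chosen by a fixed rule (and arbitrary if there is no such hypothesis). Call the round \emph{successful} if it retains at most $2s$ rows and $f_t$ is accurate.

Condition on $S$ and on successful earlier rounds. Then $\sum_iw_t(i)\le1$, and we complete $w_t$ to a distribution by adding a dummy point. Rows are retained independently with probabilities $1-e^{-sw_t(i)}$. So the retained set is distributed as the set of rows hit by a $\mathrm{Poisson}(s)$ number of independent draws from $w_t$. This number lies in $[s/2,2s]$ with probability at least $1-2e^{-s/8}$. The sets of rows misclassified by members of $\HH$ form a family of VC dimension at most $d$, and the set belonging to $f_t$ contains no retained row. By Lemma~\ref{lem:net}, the round therefore fails with probability at most $n^{-2}$ if $C_1$ is large enough.

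Let $\G_1$ be the event that all rounds of the run succeed, and let $\psi(x,y)=\P(\G_1,\ y\bar f(x)\le0)$. For $a>0$ put $R_a=\{\psi\ge a\}$. Lemmas~\ref{lem:boost} and~\ref{lem:margin} give $aD(R_a)\le C\sqrt{dD(R_a)/n}$, that is, $D(R_a)\le Cd/(na^2)$. Hence
\[
\E_D[\psi^3]=\int_0^13a^2D(R_a)\,da\le\frac{Cd}n.
\]

\emph{Five runs.} Let $g$ be the majority of the five classifiers $\sign\bar f$, and let $\G$ be the event that all $5T$ rounds succeed. If $g$ errs at $(x,y)$, then at least three runs have $y\bar f(x)\le0$. The runs are independent, so
\[
\P(\G,\ g(X)\ne Y)\le\binom53\E_D[\psi^3]\le\frac{Cd}n\qquad\text{and}\qquad\P(\G^c)\le\frac{5T}{n^2}\le\frac Cn.
\]

\emph{The ensemble.} The weight $w_t(i)$ depends only on row $i$ and on previously retained rows. So the five runs, executed one after another, form a filter with $5T$ rounds whose items are the $n$ rows and whose output is $g(x)$. Apply Lemma~\ref{lem:filter} with $\kappa=2s$. We have $10sT\le m$ by the assumption on $m$, and $(2n+1)^{10sT}\le n^{2m}$. Thus Lemma~\ref{lem:bag} applies to the resulting sum $P$, which equals $g$ on $\G$. We use \eqref{eq:cc} with $\Gamma=n^{3m}$ on $\G$ and $\CC\le1$ on its complement:
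\[
\E[\CC]\le\P(\G^c)+\E\big[\1_\G(1-Yg(X))^2\big]+\frac1n
=\P(\G^c)+4\,\P(\G,\ g(X)\ne Y)+\frac1n\le\frac{Cd}n.
\]
Theorem~\ref{thm:cc} gives the bound on the risk.
\end{proof}

\section{Discussion}

We have shown that cancellation of errors can account for almost all of the accuracy of a majority vote. Voters that each see polylogarithmically many examples can together learn at the optimal rate. In general this requires the bags to overlap, and among the three oracle bounds only the one with an offset detects it.

The results concern what is possible in principle. The ensembles have size $e^{O(m\ln n)}$, and the base learner differs from those used in practice. The factor $(0.5-\mu)^{-2}=4\Gamma^2$ is also far too large for the PAC-Bayesian estimates of \citet{WMLIS21} to be informative for these ensembles.

Several questions remain open. The optimal bag size for halfspaces in $\R^3$ lies between $\ln n/\ln\ln n$ and $\ln^2n$ for ensembles of quasi-polynomial size, and our lower bounds do not address the dependence on $d$. We do not know whether polylogarithmic bags allow the optimal agnostic rate $\sqrt{d/n}$. It would also be useful to know how much of the gain survives with polynomially many voters.

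\begin{thebibliography}{99}
\small
\bibitem[Aden-Ali et~al.(2024)]{AHLZ24} I.~Aden-Ali, M.~M. H{\o}gsgaard, K.~G. Larsen, and N.~Zhivotovskiy. Majority-of-three: The simplest optimal learner? In \emph{COLT}, 2024.
\bibitem[Aspnes et~al.(1994)]{ABFR94} J.~Aspnes, R.~Beigel, M.~Furst, and S.~Rudich. The expressive power of voting polynomials. \emph{Combinatorica}, 14, 1994.
\bibitem[Assouad(1983)]{Ass83} P.~Assouad. Densit\'e et dimension. \emph{Annales de l'Institut Fourier}, 33, 1983.
\bibitem[Bartlett and Mendelson(2002)]{BM02} P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{JMLR}, 3, 2002.
\bibitem[Beigel(1994)]{Bei94} R.~Beigel. Perceptrons, PP, and the polynomial hierarchy. \emph{Computational Complexity}, 4, 1994.
\bibitem[Beigel et~al.(1991)]{BRS91} R.~Beigel, N.~Reingold, and D.~Spielman. The perceptron strikes back. In \emph{Structure in Complexity Theory}, 1991.
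\bibitem[Blumer et~al.(1989)]{BEHW89} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. \emph{Journal of the ACM}, 36, 1989.
\bibitem[Breiman(1996)]{Bre96} L.~Breiman. Bagging predictors. \emph{Machine Learning}, 24, 1996.
\bibitem[Breiman(1999)]{Bre99} L.~Breiman. Pasting small votes for classification in large databases and on-line. \emph{Machine Learning}, 36, 1999.
\bibitem[Clarkson(1995)]{Cla95} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42, 1995.
\bibitem[Feige(2006)]{Fei06} U.~Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. \emph{SIAM Journal on Computing}, 35, 2006.
\bibitem[Freund(1995)]{Fre95} Y.~Freund. Boosting a weak learning algorithm by majority. \emph{Information and Computation}, 121, 1995.
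\bibitem[Germain et~al.(2015)]{GLL15} P.~Germain, A.~Lacasse, F.~Laviolette, M.~Marchand, and J.-F. Roy. Risk bounds for the majority vote: From a PAC-Bayesian analysis to a learning algorithm. \emph{JMLR}, 16, 2015.
\bibitem[Hanneke(2016)]{Han16} S.~Hanneke. The optimal sample complexity of PAC learning. \emph{JMLR}, 17, 2016.
\bibitem[Haussler et~al.(1994)]{HLW94} D.~Haussler, N.~Littlestone, and M.~K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 115, 1994.
\bibitem[H{\o}gsgaard(2025)]{Hog25} M.~M. H{\o}gsgaard. Efficient optimal PAC learning. In \emph{ALT}, 2025.
\bibitem[H{\o}gsgaard et~al.(2024)]{HLM24} M.~M. H{\o}gsgaard, K.~G. Larsen, and M.~E. Mathiasen. The many faces of optimal weak-to-strong learning. In \emph{NeurIPS}, 2024.
\bibitem[Lacasse et~al.(2007)]{LLM07} A.~Lacasse, F.~Laviolette, M.~Marchand, P.~Germain, and N.~Usunier. PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier. In \emph{NeurIPS}, 2007.
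\bibitem[Larsen(2023)]{Lar23} K.~G. Larsen. Bagging is an optimal PAC learner. In \emph{COLT}, 2023.
\bibitem[Masegosa et~al.(2020)]{MLIS20} A.~R. Masegosa, S.~S. Lorenzen, C.~Igel, and Y.~Seldin. Second order PAC-Bayesian bounds for the weighted majority vote. In \emph{NeurIPS}, 2020.
\bibitem[Minsky and Papert(1969)]{MP69} M.~Minsky and S.~Papert. \emph{Perceptrons}. MIT Press, 1969.
\bibitem[Rawal and Zhivotovskiy(2026)]{RZ26} D.~Rawal and N.~Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.
\bibitem[Tarui(1993)]{Tar93} J.~Tarui. Probabilistic polynomials, AC$^0$ functions and the polynomial-time hierarchy. \emph{Theoretical Computer Science}, 113, 1993.
\bibitem[Valiant and Vazirani(1986)]{VV86} L.~G. Valiant and V.~V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science}, 47, 1986.
\bibitem[Wu et~al.(2021)]{WMLIS21} Y.-S. Wu, A.~R. Masegosa, S.~S. Lorenzen, C.~Igel, and Y.~Seldin. Chebyshev-Cantelli PAC-Bayes-Bennett inequality for the weighted majority vote. In \emph{NeurIPS}, 2021.
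\end{thebibliography}

\appendix

\section{A proof of the agnostic bound (Theorem~\ref{thm:agn})}\label{app:agn}

The first rows of the sample define a partition of $\X$, and the remaining rows define a histogram rule on this partition. No voter knows the partition, but a filter can test whether two points lie in the same cell.

Let $k=\lceil C_0(d+1)\rceil$ and $n_0=\lfloor\frac13n^{1/(2kd^*)}\rfloor$. If $n_0=0$, the claimed bound exceeds $1$ for a suitable $C$. So assume $n_0\ge1$, and note that $n_1:=n-n_0\ge n/2$.

\paragraph{The partition.}
The items are the $N=n_0^k$ tuples $e\in[n_0]^k$. For $y\in\{\pm1\}^k$ let $h_{e,y}\in\HH$ take the values $y$ on $(X_{e_1},\dots,X_{e_k})$. It is chosen by a fixed rule, and is a fixed member of $\HH$ if no such hypothesis exists. Say that $e$ \emph{separates} $x$ and $x'$ if $h_{e,y}(x)\ne h_{e,y}(x')$ for some $y$. Write $x\sim x'$ if no item separates them. By Sauer's lemma for the dual class, the number $Q$ of cells of $\sim$ satisfies
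\[
Q\le\big((2n_0)^k+1\big)^{d^*}\le(3n_0)^{kd^*}\le\sqrt n.
\]

Fix $h\in\HH$ and label $X_1,\dots,X_{n_0}$ by $h$. For any weights on these points with sum at most $1$, Lemma~\ref{lem:net} with $\ln\frac1\delta=1$ shows that some $h_{e,y}$ misclassifies weight at most $0.1$. By Lemma~\ref{lem:boost}, some average $\bar f$ of such hypotheses has margin at least $\frac12$ on all $n_0$ points. The classifier $\sign\bar f$ is constant on cells. Lemma~\ref{lem:margin}, applied to the distribution of $(X,h(X))$, gives
\begin{equation}\label{eq:approx}
\E[L(\sign\bar f)]\le L(h)+C\sqrt{d/n_0}.
\end{equation}

\paragraph{The histogram rule.}
Let $V(x)=\frac12+\sum_{i>n_0}Y_i\1(X_i\sim x)$, so that $|V|\ge\frac12$. Condition on the first $n_0$ rows. For a cell $A$ let $b_A=\E_D[Y\1(X\in A)]$, and let $\hat b_A$ be the value of $V/n_1$ on $A$. The best constant label on $A$ is $\sign b_A$. If $\sign\hat b_A$ differs from it, the risk increases by $|b_A|\le|\hat b_A-b_A|$. Moreover,
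\[
\sum_A\E|\hat b_A-b_A|\le\sum_A\Big(\sqrt{\P_D(X\in A)/n_1}+\frac1{2n_1}\Big)\le\sqrt{\frac Q{n_1}}+\frac Q{2n_1}\le Cn^{-1/4}.
\]
Together with \eqref{eq:approx}, this gives
\begin{equation}\label{eq:hist}
\E[L(\sign V)]\le\inf_{h\in\HH}L(h)+C\sqrt d\;n^{-1/(4kd^*)}.
\end{equation}

\paragraph{The ensemble.}
The common seed assigns independent uniform variables $U_e\in[0,1]$ to the items. Let $T=\lceil\log_2N\rceil+1$ and $\kappa=\lceil\log_2(Tn^2)\rceil$. For each $i>n_0$ consider the following filter, in which $X_i$ is treated as part of the test point. In round $t$ it retains $e$ if nothing was retained earlier, $e$ separates $x$ and $X_i$, and $U_e\le2^{t-T}$. It returns $1$ if nothing was ever retained and $0$ otherwise. The last threshold is $1$, so the returned value is $\1(X_i\sim x)$.

Fix $S$ and $x$. The first threshold is at most $1/N$, so the first round retains more than $\kappa$ items with probability at most $\binom N{\kappa+1}N^{-\kappa-1}\le2^{-\kappa}$. For a later round $t$ to do so, more than $\kappa$ separating items must have $U_e\le2^{t-T}$, and none of them may have $U_e\le2^{t-1-T}$. This also has probability at most $2^{-\kappa}$. Hence the sum $P^{(i)}$ given by Lemma~\ref{lem:filter} equals $\1(X_i\sim x)$ with probability at least $1-n^{-2}$. It follows that
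\[
P(x):=\frac12+\sum_{i>n_0}Y_iP^{(i)}(x)
\]
equals $V(x)$ with probability at least $1-1/n$.

Each term of $P$ depends on at most $k\kappa T+1$ rows. Since $k=O(d)$, $T=O(d\ln n)$, and $\kappa=O(\ln n)$, this is at most $m$. The number of terms is at most $1+n(2N+1)^{\kappa T}\le1+n^{1+2k\kappa T}\le n^{2m}$. Take the scheme of Lemma~\ref{lem:bag}. By Chebyshev's inequality, $|\Gamma\bar h(x)-P(x)|<\frac12$ with probability at least $1-4/n$. So $\MV(x)=\sign V(x)$ with probability at least $1-5/n$, and \eqref{eq:hist} completes the proof. \qed

\section{Proofs of the lower bounds}\label{app:low}

\subsection{The hard distributions}

Fix a scheme, and let $\varepsilon$ be the supremum of its expected risk over the distributions realizable by halfspaces in $\R^3$. Put
\[
\gamma=\frac1{2K+1},\qquad F(x)=\gamma\Big(1+2\sum_{k=1}^Kh_k(x)\Big),\qquad\ell=2\lceil\log_2(2K+1)\rceil.
\]
Then $\MV=\sign F$ and $\gamma\le|F|\le1$. Let $q$ be a large integer and $\varepsilon'=\varepsilon+(n+1)/q$. It is enough to prove each lower bound for $\varepsilon'$ and let $q\to\infty$.

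We identify a string $x\in[q]^{\ell+1}$ with the point $(u(x),w(x),u(x)w(x))\in\R^3$, where
\[
u(x)=\sum_ix_i(q+2)^{-i},\qquad w(x)=\sum_i(-1)^{i-1}x_i(q+2)^{-i}.
\]
For $v\in[q]^{\ell+1}$ and $0\le j\le\ell$, an example of \emph{level} $j$ is a uniformly random string that starts with $v_1,\dots,v_j$, labeled $(-1)^j$. For a probability vector $p=(p_0,\dots,p_\ell)$ let $D_{v,p}$ be the corresponding mixture of levels, and let $J=J(p)$ be the largest $j$ with $p_j>0$.

\begin{lemma}\label{lem:hard}
Fix $p$. Draw $v$ uniformly and then draw $S$ from $D_{v,p}$. Then
\[
p_J\cdot\P\big(\MV(v)\ne(-1)^J\big)\le\varepsilon'.
\]
\end{lemma}

\begin{proof}
Let $v'=(v_1,\dots,v_J,0,\dots,0)$, and let $\lambda(x)\le J$ be the length of the longest common prefix of $x$ and $v'$. The first differing coordinate determines the signs of $u(x)-u(v')$ and $w(x)-w(v')$. Their product therefore has sign $(-1)^{\lambda(x)}$. The product is an affine function of $(u(x),w(x),u(x)w(x))$, so $(-1)^{\lambda(x)}$ is given by a halfspace. It mislabels an example from $D_{v,p}$ with probability at most $1/q$. Thus $D_{v,p}$ is within total variation distance $1/q$ of a realizable distribution, and the expected risk under $D_{v,p}$ is at most $\varepsilon'$.

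The distribution $D_{v,p}$ depends on $v$ only through $v_1,\dots,v_J$. Given these coordinates, $(v,(-1)^J)$ is an example of level $J$ independent of $S$. This level has mass $p_J$, and the claim follows.
\end{proof}

Both proofs show that adding a new level forces the magnitude of the vote at $v$ to grow. This cannot continue for $\ell$ levels, because the magnitude starts at order $\gamma$ or more and never exceeds $1$.

\subsection{Proof of Theorem~\ref{thm:low}}

Let $r=5m^2$, and call $c\in\{0,\dots,\ell\}^r$ a \emph{configuration}. Let $\mathcal V$ be the linear span of the functions of $c$ that depend on at most $m$ coordinates. Its dimension satisfies
\[
\Delta\le(r(\ell+1))^m\le\big(20m^2\log_2(2K+1)\big)^m.
\]
For each configuration define the convex set
\[
\mathcal A_c=\{G\in\mathcal V:\ \gamma\le(-1)^{\max c}\,G(c)\le1\}.
\]

We first show, following \citet{Bei94}, that these sets have no common point. Suppose that $G$ lies in all of them, and let $M_j=\max\{|G(c)|:\max c\le j\}$. For $j\le\ell-2$ take $c$ attaining $M_j$, and choose $j'\in\{j+1,j+2\}$ of parity opposite to $\max c$. Let $\phi(s)$ be the mean of $G$ after a uniformly random set of $s$ coordinates of $c$ is changed to $j'$. By symmetrization, $\phi$ is a polynomial of degree at most $m$ \citep{MP69}. It is bounded by $M_{j+2}$ on $\{0,\dots,r\}$. Since $\phi(0)$ and $\phi(1)$ have opposite signs, $\theta:=\max_{[0,r]}|\phi'|\ge M_j$. On $[0,r]$ we have $|\phi|\le M_{j+2}+\theta/2$, so the Markov brothers' inequality gives
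\[
\theta\le\frac{2m^2}r\Big(M_{j+2}+\frac\theta2\Big)=\frac25M_{j+2}+\frac\theta5.
\]
Hence $M_{j+2}\ge2\theta\ge2M_j$. Then $M_\ell\ge2^{\ell/2}\gamma>1$, a contradiction.

By Helly's theorem there is a fixed set $\mathcal C$ of at most $\Delta+1$ configurations such that the sets $\mathcal A_c$, $c\in\mathcal C$, already have no common point.

We now couple the samples belonging to all configurations. Draw $\omega$ and $v$. For each row $i$ draw an independent uniform index $\beta(i)\in[r]$ and an independent uniform string. Row $i$ of $S(c)$ is this string with its first $c_{\beta(i)}$ coordinates replaced by those of $v$, labeled $(-1)^{c_{\beta(i)}}$. Given $v$, the sample $S(c)$ is drawn from $D_{v,p}$, where $p_j$ is the fraction of coordinates of $c$ equal to $j$. In particular $J=\max c$ and $p_J\ge1/r$.

Let $G(c)$ be the value of $F(v)$ when the scheme is run on $S(c)$. Every voter depends on at most $m$ coordinates of $c$, so $G\in\mathcal V$ for every outcome. Therefore $G\notin\mathcal A_c$ for some $c\in\mathcal C$. Since $\gamma\le|G|\le1$, this means that $\MV(v)\ne(-1)^{\max c}$ on $S(c)$. For at least one $c\in\mathcal C$ this event has probability at least $1/(\Delta+1)$. Lemma~\ref{lem:hard} gives
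\[
\varepsilon'\ge\frac1{r(\Delta+1)}\ge\big(20m^2\log_2(2K+1)\big)^{-(m+1)}.\qquad\qed
\]

\subsection{Proof of Theorem~\ref{thm:disj}}

The hard distribution may not depend on the seed, so we give each new level a random mass and track the logarithm of the mean vote. Let $\sigma=\frac1{2m}$ and $\tau=\sigma^2/100$.

\begin{lemma}\label{lem:log}
Let $\zeta$ be a standard Cauchy variable and let $t=\sigma^2\zeta^2/(1+\sigma^2\zeta^2)$. Then $\P(t<\tau)\le0.07$, and every polynomial $\phi$ of degree at most $m$ with $\phi(0)\ne0$ satisfies
\[
\E[\ln|\phi(t)|]\ge\ln|\phi(0)|-1+4\cdot\1\big(\phi\text{ has a root in }(0,\tau]\big).
\]
\end{lemma}

\begin{proof}
The event $t<\tau$ implies $|\zeta|<0.101$, and the density of $\zeta$ is at most $1/\pi$. This gives the first claim.

The Poisson formula for a half-plane gives $\E[\ln|\zeta-z|]=\ln|z+\mathrm i|$ whenever $\operatorname{Im}z\ge0$. Factoring $1+a^2\zeta^2$ and using the symmetry of $\zeta$, we obtain
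\[
\E[\ln|1+a^2\zeta^2|]=2\ln|1+a|\ge\ln(1+|a|^2)\qquad\text{whenever }\operatorname{Re}a\ge0.
\]
For a complex root $z$ of $\phi$ we have $1-t/z=(1+a^2\zeta^2)/(1+\sigma^2\zeta^2)$, where $a^2=\sigma^2(1-1/z)$. Hence
\[
\E[\ln|1-t/z|]\ge\ln\big(1+\sigma^2|1-1/z|\big)-2\sigma.
\]
The logarithm on the right is nonnegative, and it is at least $\ln100>4$ if $z\in(0,\tau]$. Summing over the at most $m$ roots completes the proof.
\end{proof}

Let $\bar F(p)=\E[F(v)\mid\omega,v]$, where $S$ is drawn from $D_{v,p}$. For fixed $\omega$ and $v$ this is a polynomial of degree at most $m$ in $p$, and $|\bar F(p)|\le1$. Call $p$ \emph{bad} for $(\omega,v)$ if $(-1)^{J}\bar F(p)\le\gamma/2$.

We use the inequality of \citet{Fei06}: if $W$ is a sum of independent nonnegative variables with means at most $1$, then for every $\delta>0$
\[
\P(W<\E[W]+\delta)\ge\min\Big\{\frac\delta{1+\delta},\frac1{13}\Big\}.
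\]
Let $W$ be the number of voters that predict $(-1)^J$ at $v$. The bags are disjoint, so given $\omega$ and $v$ it is a sum of independent indicators. Also $(-1)^JF(v)=\gamma(4W-2K+(-1)^J)$. If $p$ is bad, then taking $\delta=\frac18$ shows that $(-1)^JF(v)<\gamma$ with conditional probability at least $\frac1{13}$. In that case the vote errs, because $|F|\ge\gamma$. By Lemma~\ref{lem:hard},
\begin{equation}\label{eq:bad}
\P(p\text{ is bad})\le13\varepsilon'/p_J.
\end{equation}

Suppose that $\varepsilon'\le\tau/130$, so that \eqref{eq:bad} is at most $0.1$ whenever $p_J\ge\tau$. Draw $t_1,\dots,t_\ell$ as in Lemma~\ref{lem:log}, independently of each other and of $(\omega,v)$. Write $\delta_j$ for the unit mass on level $j$, and set
\[
p^{(0)}=\delta_0,\qquad p^{(j)}=(1-t_j)p^{(j-1)}+t_j\delta_j,\qquad\phi_j(t)=\bar F\big((1-t)p^{(j-1)}+t\delta_j\big).
\]
Let $\G$ be the event that $p^{(0)}$ is not bad, so that $\P(\G)\ge0.9$. On $\G$ we have $|\bar F(p^{(0)})|>\gamma/2$. Since each $t_j$ has a density, all the values $\bar F(p^{(j)})$ are almost surely nonzero on $\G$.

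The vector $p^{(j-1)}$ is bad with probability at most $0.07+0.1$, and $(1-\tau)p^{(j-1)}+\tau\delta_j$ is bad with probability at most $0.1$. If neither is bad, then $\phi_j(0)$ and $\phi_j(\tau)$ have opposite signs. So with probability at least $0.63$ the event $\G$ holds and $\phi_j$ has a root in $(0,\tau]$. Applying Lemma~\ref{lem:log} to $t_j$ gives
\[
\E\big[\1_\G\ln|\bar F(p^{(j)})|\big]\ge\E\big[\1_\G\ln|\bar F(p^{(j-1)})|\big]-1+4\cdot0.63.
\]
These expectations start at no less than $\ln(\gamma/2)$, grow by more than $1$ at each step, and never exceed $0$. Hence $\ell\le\ln(4K+2)$, which contradicts the choice of $\ell$. Therefore $\varepsilon'>\tau/130=1/(52000\,m^2)$, and the theorem follows. \qed

\end{document}
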